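# Learning When to Automate with Strategic Agents: Pathwise Truthful Queue Control with √T Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform divides $T$ tasks of $K$ types between a chatbot and $N$ human agents while learning all arrival, success and service rates. Montanari, Scarsini and Perchet obtained regret $\widetilde{\mathcal O}(K\sqrt T)$ with one obedient agent and left the strategic case open. In our model each agent has a private cost for every task type, may misreport these costs, and may secretly slow down to mislead the learner. We give a deterministic mechanism under which honest play is an exact equilibrium *on every sample path*: even an agent who knows the future cannot gain by deviating. Its regret against the best schedule in hindsight is $\widetilde{\mathcal O}(N^{3/2}K\sqrt T)$, with no slack condition. We also determine the price of voluntary participation. If truthfulness and participation must hold on every path, regret $\rho$ requires an overpayment of $\widetilde\Theta(T/\sqrt\rho)$ relative to the Vickrey–Clarke–Groves benchmark, for $\rho$ between $\sqrt T$ and roughly $T^{2/3}$. If participation is required only in expectation, both quantities can be $\widetilde{\mathcal O}(\sqrt T)$.

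## 1 Introduction

A service platform that pairs a language model with human staff must decide which requests to automate and who should handle the rest. Montanari, Scarsini and Perchet [1] posed this as a problem of learning and queue control with a single obedient agent. They closed by asking about richer chatbot responses, service times with memory, and teams of heterogeneous agents who react strategically to routing.

The last question changes the problem, because the people being scheduled also produce the data. An agent can overstate how unpleasant a task type is. She can also work slowly on it until the learner sends it elsewhere.

The classical remedy is a Vickrey–Clarke–Groves (VCG) payment [2]. It is truthful when the platform exactly minimizes the reported costs plus a function that the agents cannot influence. An adaptive learner violates this condition: reports determine which samples are collected, and the samples determine the estimated objective. Exploring first, independently of the reports, restores truthfulness but gives regret of order $T^{2/3}$.

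We show that exact truthfulness is compatible with adaptive exploration. The idea is to *ration the data*. Each candidate plan is evaluated on a number of samples determined by the plan itself, however many samples happen to be available. The resulting objective does not depend on past reports. A logarithmic barrier then ensures that the samples needed to minimize it have always been collected.

### 1.1 Motivation

Consider a helpdesk where one technician dislikes billing disputes and another dislikes hardware faults. The platform sees how many tickets each of them closes. It sees neither their preferences nor the speed at which they could have worked. A learner that takes observed speeds at face value may automate work that a technician does well, or give it to the wrong colleague. Technicians stay for a long time and may know their own abilities better than the platform does. A useful guarantee should therefore not rely on their being impatient or uninformed.

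### 1.2 Contributions

The first contribution is the `Rationed-UCB` mechanism. On every sample path, reporting truthfully and working at full speed maximizes an agent's payoff in every slot simultaneously (Theorem 1). The guarantee therefore holds for any beliefs, discounting and attitude to risk.

The second contribution is a regret bound (Theorem 2). With $G$ chatbot levels, the regret is $\widetilde{\mathcal O}((N+G)K\sqrt{NT})$. For $N=G=1$ this is the rate of [1], without its strict feasibility assumption and against a clairvoyant benchmark. Success probabilities may depend arbitrarily on the level, and service times need not be geometric. Unlike [1], we let the platform divide a slot among types and issue test tasks.

The third contribution is the tradeoff between regret and payments, with upper and lower bounds that match in $T$ up to logarithmic factors (Theorems 3 and 4). Section 6 extends the incentive guarantees to agents who save effort by slowing down.

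### 1.3 Related Work

**Online learning in queue control.** Queueing bandits were introduced in [3]. Drift-plus-penalty control is combined with confidence bounds in [1] and [4], and the latter also learns from dummy jobs. Servers are obedient in these works. Our pathwise description of randomness resembles the uncertainty sets of [5].

**Strategic servers.** Servers who choose a fixed speed are studied in [6, 7]. Nisan and Ronen [8] treat machines that can both misreport and run slowly, in a one-shot problem without learning. Our payments follow their compensation-and-bonus form. The efficient dynamic mechanisms of [9, 10] require the designer to know the stochastic model. Dai, Golrezaei and Jaillet [11] obtain $\widetilde{\mathcal O}(\sqrt T)$ regret in constrained allocation, at a near-truthful equilibrium of discounting agents.

**Truthful bandits.** In pay-per-click auctions, deterministic mechanisms with normalized payments that are truthful for every click realization have regret $\Omega(T^{2/3})$ [12, 13]. Randomization gives $\sqrt T$ regret for one-dimensional bids, with truthfulness in expectation [14]. With multi-dimensional bids, truthfulness for every realization essentially forces the allocation to ignore the bids [15]. These negative results do not apply here, since our private costs attach to assigned time rather than to random outcomes.

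Closest to our work are Kandasamy et al. [16] and Chen, Feng and Zhao [17]. The former learn the VCG mechanism at rate $T^{2/3}$ with asymptotic incentive guarantees, and Theorem 4(b) adapts their lower-bound idea. The latter obtain approximate truthfulness for a UCB procurement auction by freezing payments after an exploration phase. Monotone bandit algorithms are used to reward performance in [18].

**Techniques.** Decreasing indices appear in Weber's proof of the Gittins theorem [19], and nested confidence intervals appear in [14]. The barrier inequality (14) is familiar from contextual bandits [20]. The new step is to ration the data so that this inequality certifies exact minimization of a partly unobserved objective.

## 2 The Model

In each slot $t\in[T]$, one task of type $X_t\in[K]$ arrives. Let $\Lambda_k(t)$ count the type-$k$ arrivals up to slot $t$. There are $N\ge1$ human agents and a chatbot with $G\ge 1$ levels.

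An *activity* is a pair (agent, type) or (level, type), so there are $m=(N+G)K$ activities. We write $\mathcal A_i$ for the activities of agent $i$, $\mathcal J_k$ for those of type $k$, and $\mathcal B_k\subset\mathcal J_k$ for the chatbot activities of type $k$.

**Chatbot.** An arriving task is either run once on the chatbot, at a chosen level, or passed on directly. If it is unresolved, it joins queue $k$ and can be served from the next slot.

**Human service mechanism.** In every slot the platform divides each agent's unit of time among the types, possibly leaving some unused. An agent holds at most one open task of each type and resumes it when she returns to that type. When she needs a new task, she takes one from the queue.

If no task is waiting, she receives a *test task* of that type, such as a replayed ticket. The chatbot can also be run on test tasks. Test tasks have the usual cost and no value. The backlog $Q_{t,k}$ is the number of unfinished real tasks of type $k$ at the start of slot $t$.

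**Sample paths.** For a human activity $j$, let $S_j(u)$ be the number of tasks completed in its first $u$ units of work at full speed. For a chatbot activity, let $S_j(u)$ be the number of successes in its first $\lfloor u\rfloor$ runs. A *path* $\omega$ consists of the arrivals and these counting functions.

The unknown parameter is $\theta=(\lambda,\mu)$, where $\lambda$ is a probability vector and $\mu\in[0,1]^m$. For a known $\sigma\ge1$, a path is *regular* if, for all $j,k$ and all $t,u\le T$,

$$|\Lambda_k(t)-\lambda_kt|\le\sigma\sqrt t,\qquad |S_j(u)-\mu_ju|\le\sigma\sqrt u. \tag{1}$$

In the *Bernoulli model*, which extends that of [1], types are i.i.d. with law $\lambda$. Each chatbot run, and each whole unit of human work, is an independent attempt with success probability $\mu_j$.

**Lemma 1.** *Let $\sigma_0=1+\sqrt{\tfrac12\log(3mT^3)}$. In the Bernoulli model, the path is regular for $\sigma=\sigma_0$ with probability at least $1-T^{-2}$. The same holds for $\sigma=d\sigma_0$ if the service times of each human activity $j$ are instead i.i.d. in $[1,d]$ with mean $1/\mu_j$.*

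**Strategic behavior.** One unit of activity $j$ costs $w_j\in[0,1]$. Chatbot costs are known. For $j\in\mathcal A_i$, the cost is borne by agent $i$ per unit of assigned time and is private. Before the first slot she reports $b_j\in[0,1]$ for each such $j$. We set $b_j=w_j$ for the chatbot.

During the run she may *slow down* in any adaptive way, for example by stalling or holding back finished work. The platform then observes counting functions $S_j'\le S_j$, $j\in\mathcal A_i$. Her payoff $\pi_i$ is her payment minus her cost. She is *honest* if she reports her true costs and never slows down.

A mechanism is *pathwise truthful* if honesty maximizes $\pi_i$ for every agent $i$, every path, and all reports of the others, provided the others do not slow down. Since the path is arbitrary, this also covers slowdowns that the others fix in advance. A mechanism is *pathwise individually rational* if an honest agent always has $\pi_i\ge0$.

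### 2.1 Cost Objective and Regret

Let $U_j$ be the total use of activity $j$, and let $r_k\in[0,1]$ be known backlog penalties. Bounding all costs by one only fixes the monetary unit. The social cost and the regret are

$$C_T=\sum_jw_jU_j+\sum_kr_kQ_{T+1,k},\qquad \mathrm{Reg}_T=C_T-C_T^*.$$

Here $C_T^*$ is the infimum of the cost over schedules chosen with knowledge of $w$ and $\omega$ that make no chatbot test runs. When $N=G=1$ and human costs are zero, $\mathbb E[\mathrm{Reg}_T]$ is at least the regret defined in [1].

### 2.2 Lower Bound via Static Optimization Problem

A *plan* $x$ specifies the use of each activity per slot. Define

$$\mathcal X(\lambda)=\Big\{x\ge0:\ \sum_{j\in\mathcal A_i}x_j\le1\ \ \forall i,\quad \sum_{j\in\mathcal B_k}x_j\le\lambda_k\ \ \forall k,\quad \sum_k\sum_{j\in\mathcal B_k}x_j\le1\Big\},$$

$$f(x;w,\theta)=\langle w,x\rangle+\sum_kr_k\Big(\lambda_k-\sum_{j\in\mathcal J_k}\mu_jx_j\Big)^+,\qquad \mathrm{OPT}(w,\theta)=\min_{x\in\mathcal X(\lambda)}f(x;w,\theta).$$

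We use these definitions for all $\lambda\in[0,1]^K$. Let $\mathrm{OPT}_{-i}$ be the same minimum under the additional constraint that $x_j=0$ on $\mathcal A_i$.

**Proposition 1.** *On a regular path, every schedule with $W$ chatbot test runs and $\max_jU_j\le T$ satisfies*

$$C_T\ge T\,\mathrm{OPT}(w,\theta)-2m\sigma\sqrt T-W.$$

Appendix A contains the proofs for this section.

## 3 `Rationed-UCB` Mechanism

Fix an integer $1\le h<T$. The first $h$ slots form a *calibration phase*, which uses the plan $x^0_j=1/m$. Phase $\ell\ge1$ starts after slot $t_\ell=2^{\ell-1}h<T$, lasts $\tau_\ell=\min\{t_\ell,T-t_\ell\}$ slots, and uses one plan $x^\ell$. Let $a_j(t)$ be the total planned use of activity $j$ up to slot $t$. Set

$$\eta_\ell=100\sigma\sqrt{N/t_\ell},\qquad R=350\,\sigma m\sqrt{NT},\qquad L=2+\log(mT^2).$$

Since $\sum_\ell\sqrt{t_\ell}\le3.42\sqrt T$, we have

$$\sum_{\ell\ge1}\tau_\ell\, m\eta_\ell\le R. \tag{2}$$

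**Execution of a plan.** In every slot, agent $i$ spends time $x_j$ on each $j\in\mathcal A_i$. A token for chatbot activity $j$ is issued at the start of any slot in which $\lfloor a_j(t)\rfloor$ increases. An arriving task uses the oldest token of its type, if there is one, and otherwise skips the chatbot. Tokens left at the end of a phase are spent on test tasks. Thus, when phase $\ell$ starts, the platform has observed every $S_j$ on $[0,a_j(t_\ell)]$.

**Estimation of $\mu$ and $\lambda$.** Given a counting function $S$, put $e_p=\sigma2^{-p}$ and $z_0=1$. For $p\ge1$ with $4^p\le T$, let

$$z_p=\operatorname{median}\big\{z_{p-1}-2e_{p-1},\ \ 4^{-p}S(4^p)+e_p,\ \ z_{p-1}\big\}. \tag{3}$$

This is an upper confidence bound that can never rise and cannot fall quickly. The estimate at $u\in[0,T]$ is $z_p$, where $p$ is the largest integer with $4^p\le\max\{u,1\}$. Applying this rule to $S_j$ and $\Lambda_k$ defines $\bar\mu_j(u)$ and $\bar\lambda_k(u)$.

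Call $\tilde\theta=(\tilde\lambda,\tilde\mu)\in[0,1]^{K+m}$ an *anchor* of the path if, for all $j,k$ and $0<u\le T$,

$$0\le\bar\mu_j(u)-\tilde\mu_j\le\frac{8\sigma}{\sqrt u},\qquad 0\le\bar\lambda_k(u)-\tilde\lambda_k\le\frac{8\sigma}{\sqrt u}. \tag{4}$$

**Lemma 2.** *The estimates lie in $[T^{-1/2},1]$. They are nonincreasing in $u$ and nondecreasing in the underlying counting function. Every path has an anchor, and $\theta$ is an anchor of every regular path.*

The confidence intervals are therefore valid for *some* parameter even when the data have been manipulated.

**Rationing principle.** In phase $\ell$, a plan that uses activity $j$ at rate $x$ is credited with the output

$$\widehat B_{\ell,j}(x)=\int_0^x\bar\mu_j\Big(\min\Big\{\frac{t_\ell\, s}{16m},\ a_j(t_\ell)\Big\}\Big)\,ds. \tag{5}$$

This evaluation reads at most the first $t_\ell x/(16m)$ units of data, even if more are available. Define

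$$\widehat F_\ell(x)=\langle b,x\rangle+\sum_kr_k\Big(\bar\lambda_k(t_\ell)-\sum_{j\in\mathcal J_k}\widehat B_{\ell,j}(x_j)\Big)^+-\eta_\ell\sum_j\log x_j. \tag{6}$$

Each $\widehat B_{\ell,j}$ is concave, so $\widehat F_\ell$ is strictly convex. The set $\mathcal X_\ell=\mathcal X(\bar\lambda(t_\ell))$ contains a strictly positive point. The mechanism chooses

$$x^\ell=\arg\min_{x\in\mathcal X_\ell}\widehat F_\ell(x),\qquad V_\ell=\widehat F_\ell(x^\ell).$$

**Payments.** In each slot of phase $\ell\ge1$, agent $i$ receives

$$\sum_{j\in\mathcal A_i}b_jx_j^\ell-V_\ell. \tag{7}$$

She also receives, after calibration, the lump sum

$$H_i=(T-h)\,O_i(h)+R\sqrt{T/h}+LR+h,\qquad O_i(t)=\mathrm{OPT}_{-i}\big(b,(\bar\lambda(t),\bar\mu(t/m))\big). \tag{8}$$

The lump sum uses neither her report nor her data. The whole mechanism is deterministic and solves $\mathcal O(N+\log T)$ convex programs.

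## 4 Truthfulness and Regret Bound

**The ideal objective.** Let $B_{\ell,j}$ be (5) without the truncation at $a_j(t_\ell)$. Let $F_\ell(x;b,\omega)$ be (6) with $B_{\ell,j}$ in place of $\widehat B_{\ell,j}$, and let $y^\ell$ be its minimizer over $\mathcal X_\ell$.

The reports enter $F_\ell$ only through $\langle b,x\rangle$, as a VCG argument requires. However, $F_\ell$ depends on parts of the path that the platform may never see. The next lemma shows that its minimizer cannot grow too quickly from one phase to the next.

**Lemma 3.** *For every path, every $b$ and every anchor $\tilde\theta$:*

*(a)* $f(y^\ell;b,\tilde\theta)\le\mathrm{OPT}(b,\tilde\theta)+3m\eta_\ell$;

*(b)* $-m\eta_\ell\le F_\ell(y^\ell;b,\omega)-\mathrm{OPT}(b,\tilde\theta)\le Lm\eta_\ell$;

*(c)* $\sum_jy_j^{\ell+1}/y_j^\ell\le6m$ *whenever phase $\ell+1$ exists.*

By part (c), running one ideal plan collects the data needed to identify the next.

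**Proposition 2.** *For every path and every $b$, if nobody slows down, then $x^\ell=y^\ell$ and $V_\ell=F_\ell(y^\ell;b,\omega)$ in every phase $\ell\ge1$.*

**Control of incentives.** A false report can now only select a worse point of a fixed objective. A slowdown can only raise that objective.

**Theorem 1.** *`Rationed-UCB` is pathwise truthful. More precisely, fix any path, any agent $i$, and any reports of the other agents, who do not slow down. Honesty maximizes the net payoff of agent $i$ in every slot, over all combinations of a report and an adaptive slowdown. Any deviation that changes some plan $x^\ell$ strictly lowers $\pi_i$.*

**Control of the queues.** The realized cost stays close to the static cost of the plans.

**Lemma 4.** *On a regular path, the number of chatbot test runs satisfies $W\le h+24m\sigma\sqrt T$, whatever the agents do. If nobody slows down, the cost $\widehat C_T$ evaluated at the reports $b$ satisfies*

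$$\widehat C_T\le\sum_{\ell\ge1}\tau_\ell f(x^\ell;b,\theta)+3h+29m\sigma\sqrt T.$$

**Final regret bound.**

**Theorem 2.** *Under honest play, $\mathrm{Reg}_T\le4R+3h$ on every regular path. In the Bernoulli model, with $\sigma=\sigma_0$ and $h\le\lceil\sqrt T\rceil$,*

$$\mathbb E[\mathrm{Reg}_T]=\mathcal O\Big((N+G)K\sqrt{NT\log(mT)}\Big),$$

*where the hidden constant is universal.*

*Suppose also that $\mathrm{OPT}$ is unchanged when every $r_k$ is lowered by some $\gamma\in(0,\min_kr_k]$. Then $\sum_kQ_{T+1,k}\le4(R+h)/\gamma$ on every regular path.*

By linear programming duality, the last assumption holds if the static problem with hard balance constraints is feasible and has optimal multipliers at most $r_k-\gamma$. It yields mean-rate stability in the sense of [1].

Appendix B proves Lemma 2 and the results of this section.

## 5 Payments and Lower Bounds

With known rates, the VCG mechanism for the static problem leaves agent $i$ the payoff $T\Delta_i$, where

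$$\Delta_i=\mathrm{OPT}_{-i}(w,\theta)-\mathrm{OPT}(w,\theta).$$

We call $\pi_i-T\Delta_i$ her *overpayment*. It is hard to keep small, because $\mathrm{OPT}_{-i}$ depends on activities that an efficient platform rarely uses.

We also consider an *audited* version of the mechanism. It takes $h=\lceil\sqrt T\rceil<T$ and tosses one coin after receiving the reports. With probability $q=T^{-1/2}$, it runs $x^0$ for all $T$ slots and pays agent $i$

$$T+\frac{1-q}{q}\,(T-h)\big(O_i(T)-O_i(h)\big).$$

Otherwise it runs `Rationed-UCB`, with $R\sqrt{T/h}$ replaced by $R$ in (8).

**Theorem 3.**

*(a) `Rationed-UCB` is pathwise individually rational, whatever the other agents do. Under honest play on a regular path, each overpayment is at most $2R\sqrt{T/h}+(L+1)R+h$.*

*(b) The audited version is pathwise truthful for both outcomes of its coin. In expectation over the coin alone, an honest agent has nonnegative payoff on every path when nobody slows down. Under honest play on a regular path, its expected regret is $\mathcal O(R)$ and each expected overpayment is at most $\mathcal O(LR)$.*

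Fix $N$, $K$ and $G$, and let $\sqrt T\le\rho\le T^{2/3}$. Part (a) with $h=\lceil\rho\rceil$ gives regret $\widetilde{\mathcal O}(\rho)$ and overpayment $\widetilde{\mathcal O}(T/\sqrt\rho)$. This tradeoff is optimal up to logarithmic factors.

**Theorem 4.** *Consider the Bernoulli model with $K=G=1$ and $N=2$. There is a constant $c>0$ such that the following hold for all large $T$.*

*(a) Every mechanism has expected regret at least $c\sqrt T$ on some instance, even with honest agents.*

*(b) Let $\sqrt T\le\rho\le c(T/\log T)^{2/3}$. Suppose a mechanism is pathwise truthful and pathwise individually rational for every outcome of its own randomization. If its expected regret is at most $\rho$ on every instance, then some instance has expected overpayment at least $cT/\sqrt\rho$.*

Thus the exponent $2/3$ arises from requiring both pathwise participation and accurate payments. Dropping either requirement permits $\widetilde{\mathcal O}(\sqrt T)$ regret with exact pathwise truthfulness. The proofs are in Appendix C.

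## 6 Costly Effort

So far a slowdown has affected what the platform learns but has saved no effort. If it does save effort, pathwise truthfulness is impossible for any mechanism that assigns costly work on a path without completions, since shirking there is invisible. We give two extensions, neither of which changes the plans.

**A clawback.** Deduct from every agent's payment the amount

$$\Big(\widehat C_T-\sum_{\ell\ge1}\tau_\ell V_\ell-2R-3h\Big)^+. \tag{9}$$

**Proposition 3.** *On a regular path, (9) vanishes if nobody slows down, and honesty still maximizes $\pi_i$ in the setting of Theorem 1.*

*Now let the others be honest, and let agent $i$ deviate in any way and bear any true cost, resulting in social cost $C'$. On a regular path her gain is at most*

$$T\,\mathrm{OPT}(w,\theta)-C'+(L+2)R+4h.$$

*In particular, if she pays only for the time she actually works, she gains at most $(L+3)R+5h$.*

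**A completion bonus.** In the Bernoulli model, larger transfers restore exact incentives in expectation. Suppose that agents do not know future outcomes and may turn any of their own successes into failures. Let $M_i$ be the number of successes that agent $i$ suppresses. Assume that her expected effort saving is at most $\beta_0\mathbb E[M_i]$. For example, if loafing through a completed attempt saves $w_j$, one may take $\beta_0$ to be the largest ratio $w_j/\mu_j$ over human activities.

Append $K+1$ slots of test tasks, which adds at most $N(K+1)$ to the regret.

- In the first extra slot, each human activity $j$ is used for time $(1-b_j)/K$ and earns $(1-b_j^2)/(2K)$. Let $n_j\le T+1$ be its number of completed attempts at the end of this slot.
- In the remaining slots, each human activity is used for one more unit, with observed outcome $Z_j'\in\{0,1\}$.

In place of the clawback, agent $i$ receives the bonus

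$$\beta\sum_{j\in\mathcal A_i}\big[S_j'(n_j)+(T+2-n_j)Z_j'\big]. \tag{10}$$

**Theorem 5.** *The following hold for every $\theta$, in terms of expected payoffs.*

*(a) If $\beta>\beta_0$ and the others do not slow down, any strategy that lies or suppresses a success with positive probability is strictly worse than honesty.*

*(b) There is a $D$, depending only on $T,N,K,G,\sigma$, such that the following holds for $\beta>\beta_0+D$. Against all strategies of the others, keeping one's report and never suppressing is weakly better than any alternative with that report. It is strictly better whenever the alternative suppresses with positive probability.*

In case (b), two rounds of eliminating dominated strategies leave only honest play. The expected bonus is at most $\beta K(T+2)$. When $\beta_0=0$, the choice $\beta=T^{-1/2}$ therefore makes incentives strict at cost $\mathcal O(K\sqrt T)$ per agent. The transfers in case (b) are of order $T^2$. The proofs are in Appendix D.

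## 7 Conclusion, Limitations and Open Directions

A human-AI platform can learn at the $\sqrt T$ rate while giving its agents no reason, on any sample path, to misreport their costs or hide their speed. Rationing the data makes the objective independent of past reports, and the barrier makes that objective exactly solvable online.

The mechanism relies on monetary transfers, test tasks and divisible preemptive service. The equilibrium is not protected against collusion, and the audited version occasionally makes very large transfers. We have not shown that the dependence on $N$ and $K$ is optimal. Improving that dependence and removing the test tasks are natural next problems.

## Appendix A: Lower Bound via Static Optimization Problem

Throughout the appendices we use $K\le m/2$ and $N+1\le m$. Every feasible plan has $x_j\le1$ and $\sum_jx_j\le N+1$.

Lowering coordinates of a plan by a total of $z$ raises $f$ by at most $z$. Any point of $\mathcal X(\lambda')$ can be moved into $\mathcal X(\lambda)$ by lowering chatbot coordinates by a total of at most $\|\lambda-\lambda'\|_1$. Consequently,

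$$f(x;w,\theta)\ge\mathrm{OPT}(w,\theta)-\|\lambda-\lambda'\|_1\qquad\text{for all }x\in\mathcal X(\lambda'). \tag{11}$$

Changing $\theta$ to $\theta'$ changes $f$ at a feasible plan by at most $\|\lambda-\lambda'\|_1+(N+1)\|\mu-\mu'\|_\infty$. Hence

$$|\mathrm{OPT}(w,\theta)-\mathrm{OPT}(w,\theta')|\le2\|\lambda-\lambda'\|_1+(N+1)\|\mu-\mu'\|_\infty. \tag{12}$$

The same argument proves (12) for $\mathrm{OPT}_{-i}$.

### A.1 Proof of Lemma 1

Put $s=\sigma_0-1$. By Hoeffding's inequality, a sum of $n$ i.i.d. variables in $[0,1]$ differs from its mean by more than $s\sqrt n$ with probability at most $2/(3mT^3)$. There are at most $3mT/2$ pairs consisting of a process and an integer $n\le T$. The total failure probability is thus at most $T^{-2}$. Passing from $\lfloor u\rfloor$ to $u$ adds an error of at most $\min\{u,1\}\le\sqrt u$.

For service times in $[1,d]$, let $Y_n$ be the sum of the first $n$. The same bound gives $|Y_n-n/\mu_j|\le ds\sqrt n$. Take $n=S_j(u)\le u$. Then $0\le u-Y_n\le\min\{u,d\}\le d\sqrt u$, so $|n-\mu_ju|\le d(s+1)\sqrt u$. ∎

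### A.2 Proof of Proposition 1

Activity $j$ completes at most $S_j(U_j)$ real tasks. By (1),

$$Q_{T+1,k}\ge\Big(T\lambda_k-\sum_{j\in\mathcal J_k}\mu_jU_j\Big)^+-(1+N+G)\sigma\sqrt T.$$

Hence $C_T\ge Tf(U/T;w,\theta)-(K+m)\sigma\sqrt T$.

The plan $U/T$ satisfies the human constraints. At most $\Lambda_k(T)$ chatbot runs are made on real type-$k$ tasks. The plan can therefore be made feasible by lowering chatbot coordinates by a total of at most $(K\sigma\sqrt T+W)/T$. This gives

$$Tf(U/T;w,\theta)\ge T\,\mathrm{OPT}(w,\theta)-K\sigma\sqrt T-W,$$

and $2K+m\le2m$ completes the proof. ∎

## Appendix B: Truthfulness and Regret Bound

### B.1 Proof of Lemma 2

The median in (3) lies between $\min\{z_{p-1},e_p\}$ and $z_{p-1}$. Since $e_p\ge T^{-1/2}$, this gives the range and the monotonicity in $u$. The median is nondecreasing in each argument, so induction gives monotonicity in $S$.

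For $p'\ge p$ we have $0\le z_p-z_{p'}\le2\sum_{n\ge p}e_n=4e_p$. If $p$ is the index used at $u$, then $u<4^{p+1}$, so $4e_p\le8\sigma/\sqrt u$. Thus $(\bar\lambda(T),\bar\mu(T))$ is an anchor.

On a regular path, let $\nu$ be the true rate of $S$. We claim that $\nu\le z_p\le\nu+2e_p$, which implies (4). This holds for $p=0$. Suppose it holds for $p-1$. In (3), the first argument is then at most $\nu$, the second lies in $[\nu,\nu+2e_p]$, and the third is at least $\nu$. The median is the smaller of the last two, which proves the claim. ∎

### B.2 Proof of Lemma 3

Write $\tilde f=f(\cdot\,;b,\tilde\theta)$ and $O=\mathrm{OPT}(b,\tilde\theta)$. Let $f_\ell$ be $F_\ell$ without its logarithmic term. The function $f_\ell$ is convex. By Lemma 2,

$$\mathcal X(\tilde\lambda)\subseteq\mathcal X_{\ell+1}\subseteq\mathcal X_\ell.$$

**Uniform approximation.** By (4),

$$0\le B_{\ell,j}(x_j)-\tilde\mu_jx_j\le\int_0^{x_j}8\sigma\sqrt{\frac{16m}{t_\ell s}}\,ds=64\sigma\sqrt{\frac{mx_j}{t_\ell}}.$$

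For $x\in\mathcal X_\ell$, Cauchy–Schwarz gives $\sum_j\sqrt{x_j}\le\sqrt{2mN}$. These errors therefore sum to at most $0.91\,m\eta_\ell$. Also,

$$\|\bar\lambda(t_\ell)-\tilde\lambda\|_1\le8K\sigma/\sqrt{t_\ell}\le0.04\,m\eta_\ell.$$

Together with (11), this shows that for every $x\in\mathcal X_\ell$,

$$|f_\ell(x)-\tilde f(x)|\le m\eta_\ell,\qquad f_\ell(x)\ge O-m\eta_\ell. \tag{13}$$

**Barrier inequality.** All coordinates of $y^\ell$ are positive. For $x\in\mathcal X_\ell$ and $s\in(0,1)$, compare $y^\ell$ with $(1-s)y^\ell+sx$. Optimality of $y^\ell$ and convexity of $f_\ell$ give

$$0\le s\big(f_\ell(x)-f_\ell(y^\ell)\big)-\eta_\ell\sum_j\log\big(1+s(x_j/y_j^\ell-1)\big).$$

Dividing by $s$ and letting $s\to0$ yields

$$\eta_\ell\sum_j\frac{x_j}{y_j^\ell}\le m\eta_\ell+f_\ell(x)-f_\ell(y^\ell). \tag{14}$$

**Part (a).** Let $x^*$ minimize $\tilde f$ over $\mathcal X(\tilde\lambda)$. The left side of (14) is nonnegative, so

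$$f_\ell(y^\ell)\le f_\ell(x^*)+m\eta_\ell\le O+2m\eta_\ell.$$

Another use of (13) proves (a).

**Part (b).** The barrier term is nonnegative, so the lower bound follows from (13).

For the upper bound, let $z_j=1/(mT)$. Then $z\in\mathcal X_\ell$ by Lemma 2, and $\tilde f(z)\le1+K\le m$. The point $x=(1-1/T)x^*+z/T$ has all coordinates at least $1/(mT^2)$ and satisfies

$$\tilde f(x)\le O+m/T\le O+m\eta_\ell.$$

Hence $F_\ell(y^\ell)\le F_\ell(x)\le O+2m\eta_\ell+m\eta_\ell\log(mT^2)$.

**Part (c).** Since $y^{\ell+1}\in\mathcal X_\ell$, part (a) and (13) give

$$f_\ell(y^{\ell+1})\le O+3m\eta_{\ell+1}+m\eta_\ell\le O+4m\eta_\ell,\qquad f_\ell(y^\ell)\ge O-m\eta_\ell.$$

Apply (14) with $x=y^{\ell+1}$. ∎

### B.3 Proof of Proposition 2

Suppose that

$$\frac{t_\ell\, y_j^\ell}{16m}<a_j(t_\ell)\qquad\text{for all }j. \tag{15}$$

Then the truncation in (5) is inactive in a neighborhood of $y^\ell$, so $\widehat F_\ell=F_\ell$ there. Thus $y^\ell$ is a local minimizer of the strictly convex function $\widehat F_\ell$ on $\mathcal X_\ell$. It is therefore the unique global minimizer, and the two values agree.

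We prove (15) by induction. For $\ell=1$ it holds because $a_j(t_1)=t_1/m$ and $y_j^1\le1$. If it holds for $\ell$, then phase $\ell$ runs $y^\ell$. If phase $\ell+1$ exists, phase $\ell$ lasted $t_\ell=t_{\ell+1}/2$ slots. By Lemma 3(c),

$$a_j(t_{\ell+1})\ge t_\ell\, y_j^\ell\ge\frac{t_{\ell+1}\,y_j^{\ell+1}}{12m}>\frac{t_{\ell+1}\,y_j^{\ell+1}}{16m}.$$

Lemma 3 applies to every path because every path has an anchor. ∎

### B.4 Proof of Theorem 1

Fix the path $\omega$ and a deviation of agent $i$. Let $b$ be the resulting report vector, and let $b^\circ$ be the same vector with her true costs substituted.

Extend each observed function $S_j'$, $j\in\mathcal A_i$, by keeping it constant after its last use. Replacing her counting functions by these defines a path $\omega'$ with $S'_j\le S_j$. The plans and payments under the deviation equal those of a run on $\omega'$ with reports $b$ and no slowdown. Proposition 2 therefore gives $V_\ell=F_\ell(x^\ell;b,\omega')$.

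By (7), her net payoff in each slot of phase $\ell$ is

$$\sum_{j\in\mathcal A_i}(b_j-w_j)x_j^\ell-F_\ell(x^\ell;b,\omega')=-F_\ell(x^\ell;b^\circ,\omega').$$

By Lemma 2, every $B_{\ell,j}$ is pointwise no larger on $\omega'$ than on $\omega$. The arrivals are the same on both paths, so $\mathcal X_\ell$ is also the same. Hence

$$-F_\ell(x^\ell;b^\circ,\omega')\le-F_\ell(x^\ell;b^\circ,\omega)\le-\min_{x\in\mathcal X_\ell}F_\ell(x;b^\circ,\omega).$$

By Proposition 2, the right side is her payoff in that slot when she is honest. By strict convexity, the last inequality is strict unless $x^\ell$ is the honest plan. Finally, neither her calibration cost nor $H_i$ depends on her behavior. ∎

### B.5 Proof of Lemma 4

**Test runs.** Calibration issues at most $h$ tokens. Fix a type $k$ and a phase $\ell\ge1$ ending at slot $e$. Let $s\in[t_\ell,e]$ be the last time at which no type-$k$ token is in stock, ignoring the final test runs of this phase.

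Every type-$k$ arrival in $(s,e]$ uses a token. By (1) and (4), the number of tokens left is at most

$$(e-s)\bar\lambda_k(t_\ell)+G-\big(\Lambda_k(e)-\Lambda_k(s)\big)\le8\sigma\sqrt{t_\ell}+G+2\sigma\sqrt{2t_\ell}.$$

The sum over $k$ is at most $7m\sigma\sqrt{t_\ell}$. Summing over phases gives $W\le h+24m\sigma\sqrt T$.

**Backlog.** Let $W_k$ count the chatbot test runs of type $k$. Let $s$ now be the last slot in which an agent opens a type-$k$ test task, with $s=0$ if there is none. No real task of that type was waiting at that moment, so $Q_{s+1,k}\le N$. After slot $s$, the agents complete at most $N$ test tasks of type $k$. Every token issued after $s$ is used by the end of the horizon. Therefore

$$Q_{T+1,k}\le2N+W_k+\Lambda_k(T)-\Lambda_k(s)-\sum_{j\in\mathcal J_k}\big[S_j(a_j(T))-S_j(a_j(s))\big].$$

Write $x(t)$ for the plan used in slot $t$. By (1),

$$Q_{T+1,k}\le2N+W_k+2(1+N+G)\sigma\sqrt T+\sum_{t=1}^T\Big(\lambda_k-\sum_{j\in\mathcal J_k}\mu_jx_j(t)\Big)^+.$$

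Multiply by $r_k$, sum over $k$, and use $U_j\le a_j(T)$. This gives

$$\widehat C_T\le\sum_{t=1}^Tf(x(t);b,\theta)+W+5m\sigma\sqrt T.$$

The bound on $W$ and $f(x^0;b,\theta)\le2$ complete the proof. ∎

### B.6 Proof of Theorem 2

On a regular path, $\theta$ is an anchor. Lemma 3(a), Proposition 2, Lemma 4 and (2) give

$$C_T\le T\,\mathrm{OPT}(w,\theta)+3R+3h+29m\sigma\sqrt T. \tag{16}$$

Proposition 1 with $W=0$ bounds $C_T^*$ from below, which proves the first claim. On every path, $\mathrm{Reg}_T\le C_T\le(N+2)T$. The bound in expectation now follows from Lemma 1.

For the backlog, apply Proposition 1 to the mechanism's own schedule with penalties $r_k-\gamma$. Using the bound on $W$,

$$C_T-\gamma\sum_kQ_{T+1,k}\ge T\,\mathrm{OPT}(w,\theta)-h-26m\sigma\sqrt T.$$

Subtracting this from (16) proves the last claim. ∎

## Appendix C: Payments and Lower Bounds

### C.1 Proof of Theorem 3

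As in B.4, any run coincides with a run without slowdowns on some path. Let $\tilde\theta$ be an anchor of that path, and put

$$\tilde\Delta_i=\mathrm{OPT}_{-i}(b,\tilde\theta)-\mathrm{OPT}(b,\tilde\theta)\ge0.$$

Write $V=\sum_{\ell\ge1}\tau_\ell V_\ell$. Lemma 3(b), Proposition 2 and (2) give

$$-R\le V-(T-h)\,\mathrm{OPT}(b,\tilde\theta)\le LR. \tag{17}$$

By (4) and (12),

$$T\,\big|O_i(t)-\mathrm{OPT}_{-i}(b,\tilde\theta)\big|\le\frac{T\sigma}{\sqrt t}\big(16K+8(N+1)\sqrt m\big)\le R\sqrt{T/t}. \tag{18}$$

**Part (a).** An honest agent has payoff $\pi_i=H_i-V-c_i^0$, where $c_i^0\in[0,h]$ is her calibration cost. By (17) and (18),

$$0\le\pi_i-(T-h)\tilde\Delta_i\le2R\sqrt{T/h}+(L+1)R+h.$$

The left inequality gives individual rationality. Under honest play on a regular path, take $\tilde\theta=\theta$ in the right inequality.

**Part (b).** In an audit, an agent's payoff does not depend on her own behavior. Outside an audit, Theorem 1 applies.

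Let $c_i^{\rm aud}\in[0,T]$ be her cost in an audit. Averaged over the coin, her honest payoff is

$$(1-q)\big[(T-h)O_i(T)+(L+1)R+h-V-c_i^0\big]+q\,(T-c_i^{\rm aud}).$$

By (17) and (18), the bracket lies between $0$ and $T\tilde\Delta_i+(L+3)R+h$. The last term lies in $[0,\sqrt T]$. This proves both payoff bounds. An audit has social cost at most $2T$, so it adds at most $2\sqrt T$ to the expected regret. ∎

### C.2 Proof of Theorem 4

**The instances.** Let $r_1=1$, and let the chatbot never succeed. Agent 1 has rate $1$ and cost $w\in[0,1]$. Agent 2 has rate $\mu\in[3/8,5/8]$ and cost $1/4$. If they work at rates $x$ and $y$, the static cost is

$$f(x,y)=wx+\tfrac14y+(1-x-\mu y)^+.$$

Put $v=1/(4\mu)<1$. Then

$$\mathrm{OPT}=\min\{w,\ \tfrac14+(1-\mu)w\},\qquad \mathrm{OPT}_{-1}=\tfrac54-\mu,$$

and the first term attains the minimum when $w\le v$.

We have $\mathbb E[C_T^*]\le T\,\mathrm{OPT}+3$. To see this, compare two schedules. The first gives every task to agent 1. The second keeps agent 2 busy from slot 2 onward and gives a new task to agent 1 whenever agent 2 already holds one. Both leave at most two tasks unfinished. Their expected costs are at most $Tw+1$ and $T/4+(1-\mu)wT+3$, respectively.

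**Part (a).** Take $w=1/2$ and $\mu=1/2\pm\varepsilon$, with $\varepsilon=1/(8\sqrt T)$. We have $Q_{T+1,1}\ge\frac12(T-U_1-S_2(U_2))$. Optional stopping gives $\mathbb E[S_2(U_2)]\le\mu\,\mathbb E[U_2]$. Hence

$$\mathbb E[C_T]\ge\tfrac T2+\tfrac12\big(\tfrac12-\mu\big)\mathbb E[U_2].$$

The two expected regrets therefore sum to at least

$$\tfrac\varepsilon2\big(\mathbb E_-[U_2]+T-\mathbb E_+[U_2]\big)-6.$$

The Kullback–Leibler divergence between the two observation laws is at most $16\varepsilon^2T=1/4$. By Pinsker's inequality, $\mathbb E_+[U_2]-\mathbb E_-[U_2]\le T/2$. One of the two regrets is thus at least $\sqrt T/64-3$.

**Part (b): a pathwise bound on the payment.** Fix the path and the mechanism's randomization. Let $\pi(w)$ and $U_1(w)$ be the payoff and workload of an honest agent 1 with cost $w$. Truthfulness gives

$$\pi(w)\ge\pi(w')+(w'-w)U_1(w')\qquad\text{for all }w,w'.$$

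Thus $\pi$ is convex and Lipschitz, with derivative $-U_1$ almost everywhere. Since $\pi(1)\ge0$,

$$\pi(0)\ge\int_0^1U_1(w)\,dw. \tag{19}$$

**Low regret makes this integral large.** Let $\xi=\sup_{u\le T}|S_2(u)-\mu u|$. Doob's inequality gives $\mathbb E[\xi]\le\sqrt T+1$. With $x=U_1/T$ and $y=U_2/T$, we have $C_T\ge Tf(x,y)-\xi$. For large $T$ and every $w$, it follows that

$$T\,\mathbb E[f(x,y)-\mathrm{OPT}]\le\rho+\sqrt T+4\le3\rho.$$

For $w<v$, the inequality $z^+\ge vz$ gives

$$f-\mathrm{OPT}\ge(v-w)(1-x).$$

For $w>v$, the inequalities $z^+\ge z$, $y\le1$ and $f\ge\mathrm{OPT}$ give

$$f-\mathrm{OPT}\ge(1-w)(1-\mu-x)^+.$$

Let $x^*(w)=1$ for $w<v$ and $x^*(w)=1-\mu$ for $w>v$. Then $\int_0^1x^*(w)\,dw=5/4-\mu$. Integrating the resulting bounds on $\mathbb E[(x^*(w)-x)^+]$ and using (19),

$$\mathbb E\Big[\big(T(\tfrac54-\mu)-\pi(0)\big)^+\Big]\le2\int_0^1\min\Big\{T,\frac{3\rho}z\Big\}dz\le\zeta:=6\rho(1+\log T). \tag{20}$$

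**Change of measure.** Set $w=0$ and $\varepsilon=1/(16\sqrt\rho)$. Let $\mathbb P$ and $\mathbb P'$ correspond to $\mu=1/2$ and $\mu=1/2-\varepsilon$. If $c$ is small enough, the upper bound on $\rho$ implies $\zeta\le\varepsilon T/8$.

Consider the event $A=\{\pi(0)\ge3T/4+\varepsilon T/2\}$. By (20) and Markov's inequality, $\mathbb P'(A)\ge3/4$. Since $\pi(0)$ is simply the payment, $A$ is determined by the mechanism's observations and randomization.

At $w=0$ we have $\mathrm{OPT}=0$, so $\mathbb E[U_2]\le4(\rho+3)\le8\rho$. Each attempt of agent 2 contributes at most $4\varepsilon^2$ to the divergence. By the chain rule, the divergence between the observation laws is at most $32\rho\varepsilon^2=1/8$. Pinsker's inequality then gives $\mathbb P(A)\ge1/2$.

Under $\mathbb P$ we have $\Delta_1=3/4$. Using (20) once more,

$$\mathbb E[\pi(0)]-T\Delta_1\ge\frac{\varepsilon T}2\,\mathbb P(A)-\zeta\ge\frac{\varepsilon T}8=\frac T{128\sqrt\rho}.\qquad∎$$

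## Appendix D: Costly Effort

### D.1 Proof of Proposition 3

Suppose nobody slows down. By (13), Proposition 2 and nonnegativity of the barrier, $f(x^\ell;b,\theta)\le V_\ell+m\eta_\ell$. Lemma 4 and (2) then give $\widehat C_T\le V+2R+3h$, so (9) vanishes. The clawback is nonnegative under any deviation, so honesty remains optimal by Theorem 1.

Now let agent $i$ deviate and bear true cost $c_i'$. The others are truthful, so

$$C'=\widehat C_T-\sum_{j\in\mathcal A_i}b_jU_j+c_i'.$$

By (7) and (9), her payoff is at most

$$H_i+\sum_{j\in\mathcal A_i}b_jU_j-\widehat C_T+2R+3h-c_i'=H_i+2R+3h-C'.$$

By (17), her honest payoff is at least $H_i-T\,\mathrm{OPT}(w,\theta)-LR-h$. Subtracting gives the bound on her gain.

If she pays only for time worked, apply Proposition 1 with her $U_j$ equal to the time actually worked. Together with the bound on $W$ in Lemma 4, this gives $C'\ge T\,\mathrm{OPT}(w,\theta)-R-h$. ∎

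### D.2 Proof of Theorem 5

Let $Z_{j,1},Z_{j,2},\dots$ be the full-speed outcomes of activity $j$. Conditional on all other randomness, $n_j$ is a bounded stopping time for this sequence, under any strategy profile. Optional stopping gives

$$\mathbb E\big[S_j(n_j)+(T+2-n_j)Z_{j,n_j+1}\big]=(T+2)\mu_j.$$

Each suppressed success lowers (10) by at least $\beta$, because $T+2-n_j\ge1$. The expected bonus plus the expected effort saving is therefore at most

$$\beta(T+2)\sum_{j\in\mathcal A_i}\mu_j-(\beta-\beta_0)\,\mathbb E[M_i], \tag{21}$$

with equality for a strategy that never suppresses.

In the first extra slot, activity $j$ yields the net payoff

$$\frac{(1-w_j)^2-(b_j-w_j)^2}{2K},$$

which is uniquely maximized at $b_j=w_j$. The assigned time in the other extra slots is fixed.

**Part (a).** By Theorem 1, honesty maximizes the payoff $\pi_i$ from the original mechanism. Lying strictly lowers the payoff in the first extra slot. Suppressing with positive probability strictly lowers (21).

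**Part (b).** On every run, $0\le O_i(h)\le K$ and $0\le V\le KT+LR$. Both her reimbursement and her assigned cost lie in $[0,T]$. Hence $\pi_i$ lies in a fixed interval whose length $D$ depends only on $T,N,K,G,\sigma$.

Fix any strategies of the others. Replace a strategy of agent $i$ by the one that makes the same report and never suppresses. The two runs coincide on $\{M_i=0\}$, so the expectation of $\pi_i$ falls by at most $D\,\mathbb P(M_i\ge1)\le D\,\mathbb E[M_i]$. By (21), her total expected payoff rises by at least $(\beta-\beta_0-D)\,\mathbb E[M_i]$. ∎
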